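# Distinct-Value Estimation Under Multiset Operations with Little or No Shared Randomness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Synopses that estimate the number of distinct values (DVs) in unions, intersections and differences of data partitions rely on a random hash function common to all partitions. We determine how large synopses must be when the common randomness is a seed with only $H$ possible values, including the case $H=1$ of no common randomness.

Fix a multiset expression, a bound on multiplicities, and an error level $\varepsilon$ outside a finite exceptional set. Suppose that the partitions hold at most $n\ge H$ DVs in all, and that on every input the estimate must be within $\varepsilon n$ with probability $2/3$. We prove that the optimal synopsis size is $(n/H)^{1-1/d}$ bits, up to a factor polylogarithmic in the domain size, where $d\ge1$ is the $\varepsilon$-approximate degree of the expression. Sampling attains this size, and the lower bound covers arbitrary encoders. For quantum synopses without shared entanglement, the optimal exponent is $1-1/\lceil d/2\rceil$. For a union of at least $\log^2 n$ sets and $\varepsilon\le1/4$, synopses of either kind need size $n/(H\operatorname{polylog}n)$.

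**Categories and Subject Descriptors:** H.2 [Database Management]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, theory

**Keywords:** distinct-value estimation, shared randomness, approximate degree

## 1. INTRODUCTION

In the synopsis warehouse of Beyer, Haas, Reinwald, Sismanis and Gemulla [4], each data partition is summarized on its own. The summaries are later combined to estimate the number of DVs in a compound partition, which is formed by multiset unions, intersections and differences. Their AKMV synopsis achieves error $\varepsilon n$ with $O(\varepsilon^{-2})$ entries, where $n$ bounds the total number of DVs. The entry count does not depend on the expression.

The partitions are not summarized quite independently, however. They all use the same hash function, which the analysis treats as random and independent of the data. This assumption fails when separate organizations build synopses without agreeing on a seed. It also fails when a fixed hash function is built into the software and the data may depend on it. Independent samples combined by inclusion/exclusion need no such assumption, but they scale badly as expressions grow. Could some other synopsis do better?

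We show that, in the worst case, essentially none can. Let the sites share a seed with $H\le n$ values. Let $d\ge1$ be the least integer such that membership in the compound partition can be approximated, with error below $\varepsilon$, by a sum of functions that each look at $d$ partitions. Fix the expression, the multiplicity bound and $\varepsilon$, excluding finitely many values of $\varepsilon$. Then, up to a factor polylogarithmic in the domain size, the optimal size for error $\varepsilon n$ is

$$(n/H)^{1-1/d}\ \text{ bits},\qquad\text{or}\qquad (n/H)^{1-1/\lceil d/2\rceil}\ \text{ qubits}.$$

The second formula is for quantum synopses without shared entanglement. Both formulas run from independently built synopses at $H=1$ to polylogarithmic size at $H=n$.

The constants in our lower bounds deteriorate only polynomially with the number of partitions, so the bounds also apply to large warehouses. Without a shared seed, estimating the union of $\log^2 n$ sets to within $n/4$ takes $n/\operatorname{polylog}n$ bits per set. Thus a mergeable DV synopsis with a worst-case guarantee and no shared randomness must have nearly linear size. The standard reduction from equality testing gives only $\Omega(\sqrt n)$.

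The lower bound cannot rest on a single hard input distribution, because against any fixed distribution one can fix a good hash function. The inputs must be adapted to the encoders, and this must be done without disturbing the correlations among the partitions that make the problem hard. We let each site perturb its own input so as to maximize the entropy of its synopsis, subject to a quadratic penalty. The synopsis then varies slowly in every direction. Slow variation at $d$ sites multiplies, and this yields the exact exponent.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the sampling estimator, and Section 5 proves the matching lower bound. Section 6 treats quantum synopses. Section 7 combines the bounds and applies them to unions, and Section 8 concludes.

## 2. RELATED WORK

We review synopses, communication bounds, and the techniques that we borrow.

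### 2.1 Synopses for Compound Partitions

The AKMV synopsis [4] and theta sketches [10] support set expressions through a common hash function. Optimal space for DV counting [14] and lower bounds for intersections [22] are known in that setting. The algorithm of Chakraborty, Vinodchandran and Meel [8] counts the DVs of one stream without hashing. Theorem 6 below rules out a mergeable counterpart of comparable size. The negative result of Charikar et al. [9] concerns estimators that see only a sample of the rows, whereas our encoders read their whole partitions.

Mironov, Naor and Segev [17] study synopses built without shared randomness. For equality and symmetric difference of two sets, they obtain essentially optimal sizes of about $\sqrt n$.

### 2.2 Simultaneous Messages

Our model is a simultaneous-message model. For two parties with private coins, equality requires $\Omega(\sqrt n)$ bits [2, 20]. Fischer, Oshman and Zwick [11] extend the square-root bound to many parties. Bavarian, Gavinsky and Ito [3] study two parties with imperfectly shared randomness.

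Quantum fingerprints can replace shared randomness in two-party protocols of constant cost [7, 23], and in some multiparty protocols [15]. The closest predecessor of our lower bounds is due to Gavinsky, Ito and Wang [12]. For fixed $m\ge3$, they prove an $\Omega(n^{1-2/m})$ quantum bound for a gap problem about the weight of the XOR of $m$ strings. For estimating that weight we obtain the optimal exponents, $1-1/m$ classically and $1-1/\lceil m/2\rceil$ quantumly. The latter agrees with their exponent for even $m$ and exceeds it for odd $m$.

Montealegre, Rapaport and Valenzuela [18] study a particular $m$-party relation. They prove quantum bounds of $\Omega(n^{1-1/m})$ for unambiguous protocols and $\Omega(n^{(m-1)/(m+1)})$ for bounded error. We know of no earlier result that determines the exponent for general expressions, or that gives a nearly linear bound for unions.

### 2.3 Techniques

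Approximate inclusion/exclusion by low-degree polynomials is due to Linial and Nisan [16]. The duality between approximate degree and distributions with equal low-order marginals is developed by Bogdanov et al. [5]. Our use of short seeds follows Newman's argument [19], and our quantum estimator is a U-statistic [13] built from a generalized swap test.

That convex regularization produces stability is a familiar principle in learning theory [6]. Adapting a hard instance to a private-coin channel is central to the distribution-testing bounds of Acharya, Canonne and Tyagi [1]. The new steps here are to regularize each encoder separately by its output entropy, and to combine the resulting bounds over sites whose inputs are arbitrarily correlated.

## 3. THE MODEL

### 3.1 Synopsis Schemes

The partitions $A_1,\dots,A_m$ are multisets over a domain $\mathscr D$ of size $N\ge2$, with multiplicities in $\mathcal M=\{0,\dots,M\}$. The *profile* $b(v)\in\mathcal M^m$ of a value $v$ lists its $m$ multiplicities. An instance is *admissible* if at most $n$ values have nonzero profile. We call $n$ the *capacity*.

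A *query* is a function $f:\mathcal M^m\to[0,1]$ with $f(0)=0$. Its answer is

$$D_f=\sum_{v\in\mathscr D}f(b(v)).$$

Multiset operations act on each value separately. Hence the DV count of any compound partition is $D_f$, where $f(b)$ indicates that profile $b$ leads to a positive multiplicity.

A *scheme with $H$ seeds, size $s\ge1$ and error $\varepsilon n$* works as follows.

1. A seed $h$ is drawn uniformly from $[H]=\{1,\dots,H\}$, independently of the data.
2. Site $j$ computes an $s$-bit synopsis from $A_j$, $h$ and its private random bits.
3. An estimator sees $h$ and the synopses. On every admissible instance, its output must be within $\varepsilon n$ of $D_f$ with probability at least $2/3$.

The encoders may differ between sites, may depend on $f$ and on all parameters, and may use unlimited computation. A hash function fixed in advance is part of the encoders and does not count toward $H$. We call a scheme *seedless* if $H=1$. In a *quantum scheme*, each synopsis is a state of $s$ qubits, the sites share no entanglement, and the estimator may measure all the synopses jointly.

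We do not require that synopses be closed under the multiset operations, so our lower bounds apply whether or not they are.

### 3.2 Approximate Degree

A function $g:\mathcal M^m\to\mathbb R$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. For $M=1$ this is ordinary polynomial degree. Set

$$e_d(f)=\min_{\deg g\le d}\ \max_b|f(b)-g(b)|.$$

Then $1/2\ge e_0\ge e_1\ge\dots\ge e_m=0$.

For $a\in\mathcal M^m$, write $J(a)=\{j:a_j\ne0\}$ and $|a|=|J(a)|$. Write $a\sqsubseteq b$ if $a_j=b_j$ for all $j\in J(a)$. At most $(mM)^k$ profiles have $|a|=k$. Throughout, $0<\gamma\le1$ and $1\le H\le n$, and $\log$ has base 2.

## 4. SAMPLING ESTIMATORS

### 4.1 Estimation Without a Seed

Let $g$ attain $e_d(f)$, and set $\hat g(a)=\sum_{a'\sqsubseteq a}(-1)^{|a|-|a'|}g(a')$. Möbius inversion gives $g(b)=\sum_{a\sqsubseteq b}\hat g(a)$. Since $|g|\le2$, we have $|\hat g(a)|\le2^{|a|+1}$. Also $\hat g(a)=0$ for $|a|>d$, because each summand of $g$ ignores some coordinate in $J(a)$.

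For $a\ne0$, let $C_a$ be the number of values $v$ with $a\sqsubseteq b(v)$. Pad the values that are present to a list of $n$ values, using dummies of profile $0$. Summing $g$ over the list gives

$$\Big|\,n\,g(0)+\sum_{1\le|a|\le d}\hat g(a)C_a-D_f\Big|\le e_d(f)\,n. \tag{1}$$

LEMMA 1. *For $d\ge1$ there is a seedless scheme with error $(e_d(f)+\gamma)n$, success probability $0.9$, and size $O(m^3\gamma^{-2}n^{1-1/d}\log(NM))$.*

PROOF. Each site keeps each of its DVs, with its multiplicity, independently with probability

$$p=\min\big(1,\ 1280\,m^2\gamma^{-2}n^{-1/d}\big).$$

Estimate $C_a$ by $p^{-|a|}$ times the number of values that every site $j\in J(a)$ keeps with multiplicity $a_j$. Substitute these unbiased estimates into (1).

Different values contribute independently. The contribution of one value has $L^2$ norm at most

$$\sum_{k=1}^d m^k2^{k+1}p^{-k/2}\le4(2m/\sqrt p)^d.$$

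If $p<1$, the variance is therefore at most $16n(4m^2/p)^d\le\gamma^2n^2/20$. If $p=1$, it is zero. By Chebyshev's inequality, the sampling error exceeds $\gamma n$ with probability at most $1/20$.

A site with more than $20mpn$ entries discards its sample. By Markov's inequality, this happens at some site with probability at most $1/20$. □

### 4.2 Exploiting a Short Seed

A seed lets all sites restrict attention to the same small part of the domain.

LEMMA 2. *Let $0\le e\le1/2$. There are $t=O(\gamma^{-2}\log N)$ and $n'=O(tn/H)$ with the following property. Suppose that $f$ has a seedless scheme for domain size $tN$ and capacity $n'$, with error $(e+\gamma/4)n'$ and success probability $0.9$. Then $f$ has an $H$-seed scheme of the same size for domain size $N$ and capacity $n$, with error $(e+\gamma)n$. The same holds for quantum schemes.*

PROOF. Set $\alpha=\gamma/200$, and let $t$ be the least integer above $2\alpha^{-2}\ln(2N+2)$. We claim that some map $\kappa:\mathscr D\times[t]\to[H]$ satisfies

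$$\sum_{h}\Big|\,|\kappa^{-1}(h)\cap(B\times[t])|-\frac{t|B|}{H}\Big|\le\alpha tn \tag{2}$$

for all $B\subseteq\mathscr D$ with $|B|\le n$.

Choose $\kappa$ uniformly at random. The left side of (2) is twice the maximum, over $T\subseteq[H]$, of the amount by which $|\kappa^{-1}(T)\cap(B\times[t])|$ exceeds its mean. By Hoeffding's inequality, a given pair $(B,T)$ causes a violation with probability at most $\exp(-\alpha^2tn/2)$. There are at most $(N+1)^n2^n$ pairs, which proves the claim.

Given $h$, each site forms a new partition. It contains each pair $(v,\ell)\in\kappa^{-1}(h)$ with the multiplicity of $v$. Let $D_f^h$ be the answer for the new instance, and let $n_h$ be the number of values present in it. Apply (2) to the sets $\{v:f(b(v))>\theta\}$ and integrate over $\theta\in[0,1]$. This gives $E_h|HD_f^h/t-D_f|\le\alpha n$. Apply (2) also to the set of values present. By Markov's inequality, with probability at least $0.9$,

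$$|HD_f^h/t-D_f|\le\gamma n/10\quad\text{and}\quad n_h\le n':=\lceil(1+\gamma/10)\,tn/H\rceil .$$

Since $tn/H\ge10/\gamma$, we have $n'\le(1+\gamma/5)tn/H$. Run the seedless scheme and multiply its output by $H/t$. With probability at least $0.8$, the error is at most

$$(e+\gamma/4)(1+\gamma/5)n+\gamma n/10\le(e+\gamma)n.\qquad\square$$

The two lemmas give our upper bound.

THEOREM 1. *If $d\ge1$ and $\varepsilon\ge e_d(f)+\gamma$, then $f$ has a scheme with $H$ seeds, error $\varepsilon n$, and size*

$$O\big(m^3\gamma^{-4}\log^2(NM/\gamma)\,(n/H)^{1-1/d}\big).$$

## 5. A LOWER BOUND FOR ARBITRARY SYNOPSES

Assume that $N\ge n$, and use only $n$ values of the domain. A partition is then a vector $x\in\mathcal M^n$, and every instance is admissible. Represent $x$ by $\chi(x)\in\mathbb R^{n\times M}$, whose $(i,\ell)$ entry is $1$ if $x_i=\ell$ and $0$ otherwise. Define $\chi(b)\in\mathbb R^{m\times M}$ for a profile $b$ in the same way.

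So that the argument can be reused in Section 6, we describe a random synopsis by a density matrix of dimension $2^s$. For a classical synopsis, this is the diagonal matrix of its probabilities. We write $\operatorname{Ent}(\omega)=-\operatorname{tr}(\omega\ln\omega)$ for entropy. All norms of vectors and matrices are Euclidean (Frobenius) norms.

### 5.1 Stabilizing an Encoder

Consider one site, and let $\omega_h(x)$ be its synopsis for input $x$ and seed $h$. For a distribution $Q$ on inputs, put $\omega_h(Q)=E_{X\sim Q}\,\omega_h(X)$.

LEMMA 3. *For every $\lambda>0$ there are distributions $Q_u$ on $\mathcal M^n$, indexed by $u\in\mathbb R^{n\times M}$, such that $Q_u$ and $\psi_h(u)=\omega_h(Q_u)^{1/2}$ are smooth in $u$, and*

$$\sum_h\|\psi_h(u)-\psi_h(v)\|^2\le\lambda\|u-v\|^2\quad\text{for all }u,v. \tag{3}$$

*Moreover, for all $u$ and $x$, a draw $X\sim Q_u$ satisfies*

$$E\,|\{i:X_i\ne x_i\}|\le\sqrt{nM}\,\Big(2\|u-\chi(x)\|+\sqrt{Hs/\lambda}\Big). \tag{4}$$

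PROOF. Put $\mu(Q)=E_{X\sim Q}\,\chi(X)$ and $\tau=1/(4n\ln(M+1))$. Let $Q_u$ minimize

$$\Phi_u(Q)=\lambda\|\mu(Q)-u\|^2-\sum_h\operatorname{Ent}(\omega_h(Q))-\tau\operatorname{Ent}(Q).$$

All three terms are convex. The last has a positive definite Hessian in the interior of the simplex, and slope $-\infty$ from the boundary toward the interior. Hence the minimizer is unique and has full support.

As $Q$ ranges over distributions of full support, the range of $\omega_h(Q)$ is a fixed subspace. On that subspace its logarithm and square root are smooth in $Q$. The implicit function theorem now gives smoothness in $u$.

Write $Q,\mu,\omega_h$ for the quantities at $u$, and $\tilde Q,\tilde\mu,\tilde\omega_h$ for those at $v$. The derivatives of $\Phi_u$ at $Q$ and of $\Phi_v$ at $\tilde Q$ both vanish in the direction $Q-\tilde Q$. Subtract the two equations, and drop the nonnegative term $\tau\langle Q-\tilde Q,\ln Q-\ln\tilde Q\rangle$. We obtain

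$$\begin{aligned}\sum_h\operatorname{tr}\big[(\omega_h-\tilde\omega_h)(\ln\omega_h-\ln\tilde\omega_h)\big]&\le2\lambda\big(\langle u-v,\mu-\tilde\mu\rangle-\|\mu-\tilde\mu\|^2\big)\\&\le\tfrac{\lambda}{2}\|u-v\|^2.\end{aligned}$$

Suppose that $\omega$ and $\tilde\omega$ have eigenvalues $p_k$ and $\tilde p_l$, with orthonormal eigenvectors $\phi_k$ and $\tilde\phi_l$. Then

$$\begin{aligned}\operatorname{tr}\big[(\omega-\tilde\omega)(\ln\omega-\ln\tilde\omega)\big]&=\sum_{k,l}|\langle\phi_k,\tilde\phi_l\rangle|^2(p_k-\tilde p_l)(\ln p_k-\ln\tilde p_l)\\&\ge4\sum_{k,l}|\langle\phi_k,\tilde\phi_l\rangle|^2\big(\sqrt{p_k}-\sqrt{\tilde p_l}\big)^2\\&=4\|\omega^{1/2}-\tilde\omega^{1/2}\|^2.\end{aligned}$$

The scalar inequality used here is Cauchy–Schwarz applied to $\int_{\tilde p}^{p}t^{-1/2}dt$. This proves (3).

The entropies in $\Phi_u$, with their weights, total between $0$ and $Hs\ln2+1/4\le Hs$. Comparing $Q_u$ with the point mass at $x$ gives

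$$\|\mu-u\|^2\le\|\chi(x)-u\|^2+Hs/\lambda .$$

Thus $\|\mu-\chi(x)\|\le2\|u-\chi(x)\|+\sqrt{Hs/\lambda}$. Finally, $P\{X_i\ne x_i\}\le\sum_\ell|\mu_{i\ell}-\chi(x)_{i\ell}|$. Summing over $i$ and applying Cauchy–Schwarz gives (4). □

The distribution $Q_u$ depends on the encoders for all $H$ seeds, but not on the seed actually drawn. It is therefore a legitimate way to choose an input.

### 5.2 Interactions Among Sites

Fix a scheme, a threshold $\theta$ and a number $\lambda>0$, and set

$$\eta=\frac{\gamma^2}{200^2m^2M},\qquad\sigma^2=\frac\eta M .$$

Apply Lemma 3 at each site $j$ to obtain $Q^j_u$ and $\psi_{j,h}$. An array $\xi\in\mathbb R^{n\times m\times M}$ has a *column* $\xi_i\in\mathbb R^{m\times M}$ for each value $i$, and a *row* $\xi^j\in\mathbb R^{n\times M}$ for each site $j$.

Given $\xi$, perform the following experiment. Independently for each $j$, set $u^j=\xi^j+\sigma G^j$, where $G^j$ has independent standard normal entries, and draw a partition $X^j\sim Q^j_{u^j}$. Then run the scheme on $X^1,\dots,X^m$. The probability that its estimate exceeds $\theta$ is

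$$q(\xi)=\frac1H\sum_h\operatorname{tr}\Big[R_h\bigotimes_{j=1}^m E\,\psi_{j,h}(u^j)^2\Big], \tag{5}$$

for some matrices $0\preceq R_h\preceq I$ determined by the estimator.

Fix a profile $a$, and let $\partial_{i,a}=\prod_{j\in J(a)}\partial/\partial\xi_{i,j,a_j}$. For $j\in J(a)$, let $\psi'_{j,h,i}$ be the partial derivative of $\psi_{j,h}$ in coordinate $(i,a_j)$, evaluated at $u^j$. By (3), for real $z$,

$$\sum_h\Big\|\sum_iz_i\psi'_{j,h,i}\Big\|^2\le\lambda\|z\|^2. \tag{6}$$

The derivatives are Hermitian, so their inner products are real and (6) also holds for complex $z$. They are bounded, so we may differentiate inside the expectations in (5). In what follows, tensor factors are understood to be placed in the order of the sites.

LEMMA 4. *Let $S\subseteq J(a)$ with $|S|\ge2$, and let $\mathcal I\subseteq[n]$. Let $y_{h,i}$ be matrices of a common size with $\|y_{h,i}\|\le Y_i$. Then*

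$$\frac1H\sum_h\Big\|\sum_{i\in\mathcal I}\Big(\bigotimes_{j\in S}\psi'_{j,h,i}\Big)\otimes y_{h,i}\Big\|\le\lambda^{|S|/2}\Big(\frac1H\sum_{i\in\mathcal I}Y_i^2\Big)^{1/2}.$$

PROOF. Let $\mathbf e_1,\dots,\mathbf e_n$ be orthonormal. By (6), each linear map $\mathbf e_i\mapsto\psi'_{j,h,i}$ has operator norm at most $\sqrt\lambda$. Choose $j_0\in S$. The $h$th inner sum arises by applying the maps for $j\in S\setminus\{j_0\}$ to

$$\sum_{i\in\mathcal I}\mathbf e_i^{\otimes(|S|-1)}\otimes\psi'_{j_0,h,i}\otimes y_{h,i}.$$

These terms are orthogonal because $|S|\ge2$. The squared norm of the $h$th inner sum is therefore at most

$$\lambda^{|S|-1}\sum_{i\in\mathcal I}\|\psi'_{j_0,h,i}\|^2Y_i^2.$$

By (6) again, $\sum_h\|\psi'_{j_0,h,i}\|^2\le\lambda$. Sum over $h$ and apply Cauchy–Schwarz. □

LEMMA 5. *For a classical scheme, any $\xi$, any $\mathcal I\subseteq[n]$ and $|a|=k\ge2$,*

$$\Big|\sum_{i\in\mathcal I}\partial_{i,a}q(\xi)\Big|\le(2\sqrt\lambda)^k\sqrt{n/H}.$$

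PROOF. The matrices are diagonal, so the derivative of $\psi^2$ is $2\psi'\psi$. The sum in question therefore equals $2^kH^{-1}\sum_hE\operatorname{tr}(R_hV_h\Psi_h)$, where

$$\Psi_h=\bigotimes_{j}\psi_{j,h},\qquad V_h=\sum_{i\in\mathcal I}\ \bigotimes_{j\in J(a)}\psi'_{j,h,i}\otimes\bigotimes_{j\notin J(a)}\psi_{j,h}.$$

Each $\psi_{j,h}$ has norm 1, so $|\operatorname{tr}(R_hV_h\Psi_h)|\le\|V_h\|$. Apply Lemma 4 with $S=J(a)$ and $Y_i=1$. □

Bounding the $n$ terms separately would put $n$ in place of $\sqrt n$, and would lead only to the exponent $1-2/d$. Lemma 3 avoids this loss because it controls every direction, not just the coordinate directions.

### 5.3 Interpolating Between Instances

Suppose that $d\ge2$ and $e:=e_{d-1}(f)\ge\varepsilon+\gamma$. By linear programming duality, there is a function $\varphi$ on $\mathcal M^m$ that is orthogonal to all functions of degree at most $d-1$ and satisfies $\sum_b|\varphi(b)|=1$ and $\sum_b\varphi(b)f(b)=e$.

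Since $\varphi$ is orthogonal to constants, the positive and negative parts of $2\varphi$ are probability distributions. Call them $\pi_1$ and $\pi_0$. They have the same marginals on every $d-1$ coordinates, and $E_{\pi_1}f-E_{\pi_0}f=2e$. We define $q$ using the threshold $\theta=n(E_{\pi_0}f+E_{\pi_1}f)/2$.

LEMMA 6. *In this setting, let $n\ge20/\gamma^2$. Suppose that $|\sum_{i\in\mathcal I}\partial_{i,a}q(\xi)|\le\Gamma_{|a|}$ for all $\xi$, all $\mathcal I$ and all $|a|\ge d$, where*

$$\sum_{k=d}^m(2m^2M^2)^k\,\Gamma_k\le\eta/6. \tag{7}$$

*If the scheme has error $\varepsilon n$, then $s>\eta\lambda n/H$.*

PROOF. For a profile $a$, let $\beta_a$ be the distribution of a column whose entries $(j,a_j)$, $j\in J(a)$, are independent and uniform on $[0,1]$, and whose other entries are zero. Put $w_a=(2mM)^{-|a|}$ for $a\ne0$. These weights sum to at most 1. Let $w_0$ be the remainder.

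Identify profiles with columns through $\chi$, and define

$$\rho_t=(1-\eta)\big((1-t)\pi_0+t\pi_1\big)+\eta\sum_aw_a\beta_a,\qquad0\le t\le1.$$

Let $p(t)=E\,q(\xi)$, where the columns of $\xi$ are drawn independently from $\rho_t$.

*Step 1: $p$ changes little.* Let $F$ be a smooth function of one column, and let $\partial_a$ be its mixed derivative in the entries $(j,a_j)$, $j\in J(a)$. Applying the fundamental theorem of calculus to each nonzero entry of $\chi(b)$ gives

$$F(\chi(b))=\sum_{a\sqsubseteq b}E_{\beta_a}[\partial_aF].$$

Hence

$$E_{\pi_1}F-E_{\pi_0}F=\sum_ac_aE_{\beta_a}[\partial_aF],\qquad c_a=\pi_1\{b:a\sqsubseteq b\}-\pi_0\{b:a\sqsubseteq b\}.$$

Here $|c_a|\le1$. Also $c_a=0$ for $|a|<d$, because the marginals agree.

Let $\mathcal I_a$ be the random set of columns drawn from the component $\beta_a$. Each column belongs to it with probability $\eta w_a$, independently of the other columns. Differentiating the product measure one column at a time gives

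$$p'(t)=(1-\eta)\sum_{|a|\ge d}\frac{c_a}{\eta w_a}\,E\sum_{i\in\mathcal I_a}\partial_{i,a}q(\xi).$$

By (7), $|p'(t)|\le1/6$. Therefore $p(1)-p(0)\le1/6$.

*Step 2: if the synopses are small, $p$ must change more.* Suppose that $s\le\eta\lambda n/H$, and let $t\in\{0,1\}$. Generate $\xi$ by drawing $n$ independent profiles from $\pi_t$, and then replacing each, with probability $\eta$, by a draw from $\sum_aw_a\beta_a$. Let $x=(x^1,\dots,x^m)$ be the instance formed by the profiles before replacement. Then

$$E\|u^j-\chi(x^j)\|^2\le2\eta n+\sigma^2nM=3\eta n.$$

By (4), the expected number of positions where $X^j$ and $x^j$ differ is at most $(2\sqrt3+1)n\sqrt{M\eta}$. It follows that

$$E\,|D_f(X)-D_f(x)|\le5mn\sqrt{M\eta}=\gamma n/40 .$$

This difference exceeds $\gamma n/2$ with probability at most $1/20$. By Chebyshev's inequality, $|D_f(x)-nE_{\pi_t}f|\ge\gamma n/2$ with probability at most $1/(\gamma^2n)\le1/20$.

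The scheme succeeds with probability at least $2/3$ on every instance $X$. So, with probability at least $0.9\cdot2/3=0.6$, its estimate differs from $nE_{\pi_t}f$ by less than $(\varepsilon+\gamma)n\le en$. Thus $p(1)\ge0.6$ and $p(0)\le0.4$, contradicting Step 1. □

THEOREM 2. *There is an absolute constant $c>0$ with the following property. If $N\ge n$, $d\ge2$ and $\varepsilon\le e_{d-1}(f)-\gamma$, then every classical scheme for $f$ with $H$ seeds and error $\varepsilon n$ has size*

$$s\ge c\,\gamma^6(mM)^{-10}\,(n/H)^{1-1/d}.$$

PROOF. If $n<20/\gamma^2$, the claim follows from $s\ge1$. Otherwise choose $\lambda$ so that

$$z:=4m^2M^2\sqrt\lambda=\frac{\eta}{12}\,(H/n)^{1/(2d)}.$$

With $\Gamma_k$ from Lemma 5, the left side of (7) is at most $2z^d\sqrt{n/H}\le\eta/6$. Lemma 6 gives

$$s>\frac{\eta^3}{48^2m^4M^4}\,(n/H)^{1-1/d}.$$

Substituting the value of $\eta$ completes the proof. □

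## 6. QUANTUM SYNOPSES

Quantum fingerprints let two sites compare their data without a common seed [7, 23]. We show that, for general queries, quantum synopses replace the degree $d$ by $\lceil d/2\rceil$.

### 6.1 The Lower Bound

Only Lemma 5 used the fact that synopses are classical. In general, the derivative of $\psi^2$ is $\psi'\psi+\psi\psi'$, so derivatives occur on both sides of $\psi$. We keep those on the side that has more of them, and move the others by Gaussian integration by parts.

LEMMA 7. *For a quantum scheme, $\lambda\le1$, any $\xi$, any $\mathcal I\subseteq[n]$ and $|a|=k\ge3$,*

$$\Big|\sum_{i\in\mathcal I}\partial_{i,a}q(\xi)\Big|\le(4/\sigma)^k\,\lambda^{\lceil k/2\rceil/2}\sqrt{n/H}.$$

PROOF. Write $J=J(a)$. For $j\in J$, put $Z_{j,h,i}=E[\psi'_{j,h,i}\psi_{j,h}]$. The derivative of $E\,\psi_{j,h}^2$ in $\xi_{i,j,a_j}$ is $Z_{j,h,i}+Z_{j,h,i}^\dagger$. By (5), the sum in question equals $\sum_{S\subseteq J}H^{-1}\sum_h\operatorname{tr}(R_hT_{S,h})$, where

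$$T_{S,h}=\sum_{i\in\mathcal I}\ \bigotimes_{j\in S}Z_{j,h,i}\otimes\bigotimes_{j\in J\setminus S}Z_{j,h,i}^\dagger\otimes\bigotimes_{j\notin J}E\,\psi_{j,h}^2 .$$

Since $T_{J\setminus S,h}=T_{S,h}^\dagger$, it suffices to bound the terms with $|S|\ge\lceil k/2\rceil\ge2$.

Let $G_{j,i}$ be entry $(i,a_j)$ of $G^j$. Integration by parts gives

$$Z_{j,h,i}+Z_{j,h,i}^\dagger=\sigma^{-1}E[G_{j,i}\psi_{j,h}^2].$$

Therefore

$$Z_{j,h,i}^\dagger=E[y_{j,h,i}\psi_{j,h}],\qquad y_{j,h,i}=\sigma^{-1}G_{j,i}\psi_{j,h}-\psi'_{j,h,i},$$

and $\|y_{j,h,i}\|\le1+|G_{j,i}|/\sigma$. The noise is independent across sites, so $T_{S,h}=E[V_h\Psi_h]$, where $\Psi_h=\bigotimes_j\psi_{j,h}$ and

$$V_h=\sum_{i\in\mathcal I}\ \bigotimes_{j\in S}\psi'_{j,h,i}\otimes\bigotimes_{j\in J\setminus S}y_{j,h,i}\otimes\bigotimes_{j\notin J}\psi_{j,h}.$$

As before, $|\operatorname{tr}(R_hT_{S,h})|\le E\|V_h\|$. Apply Lemma 4 with $Y_i=\prod_{j\in J\setminus S}(1+|G_{j,i}|/\sigma)$. Since $\sigma\le1$, we have $EY_i^2\le(2/\sigma)^{2k}$. By Jensen's inequality,

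$$\frac1H\sum_hE\|V_h\|\le(2/\sigma)^k\lambda^{|S|/2}\sqrt{n/H}.$$

Using $\lambda\le1$ and summing over the $2^k$ sets $S$ gives the result. □

THEOREM 3. *There is an absolute constant $c>0$ with the following property. If $N\ge n$, $d\ge3$ and $\varepsilon\le e_{d-1}(f)-\gamma$, then every quantum scheme for $f$ with $H$ seeds and error $\varepsilon n$ has size*

$$s\ge c\,\gamma^{10}(mM)^{-18}\,(n/H)^{1-1/\lceil d/2\rceil}.$$

PROOF. As before, we may assume that $n\ge20/\gamma^2$. Put $r=\lceil d/2\rceil$ and $L=8m^2M^2/\sigma$. Choose $\lambda$ so that

$$z:=L^2\sqrt\lambda=\frac\eta{24}\,(H/n)^{1/(2r)}.$$

Then $\lambda\le1$. With $\Gamma_k$ from Lemma 7, the left side of (7) is at most

$$\sqrt{n/H}\,\sum_{k\ge d}z^{\lceil k/2\rceil}\le4z^r\sqrt{n/H}\le\eta/6 .$$

Lemma 6 gives $s>\eta^3\,24^{-2}L^{-4}(n/H)^{1-1/r}$. Substitute the values of $\eta$ and $L$. □

### 6.2 A Matching Estimator

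For a nonempty set $B\subseteq\mathscr D$, let $|B\rangle=|B|^{-1/2}\sum_{v\in B}|v\rangle$. This state occupies $\lceil\log N\rceil$ qubits.

LEMMA 8. *Let $B_1,\dots,B_{2r}$ be nonempty sets of known sizes at most $n$, and let $0<\delta<1$. From $k=\lceil4^r\delta^{-5}n^{1-1/r}\rceil$ copies of each $|B_l\rangle$, one can estimate $C=|\bigcap_lB_l|$ to within $\delta n$ with probability at least $1-\delta$.*

PROOF. On $2r$ registers, define the Hermitian operator

$$O=\Big(\prod_l|B_l|\Big)\sum_{v,w}|v^r,w^r\rangle\langle w^r,v^r|,$$

where $v^r$ denotes $r$ copies of $v$. Let $B'$ be the intersection of the first $r$ sets, and $B''$ that of the last $r$ sets. For $\Theta=\bigotimes_l|B_l\rangle$, we have

$$O\Theta=\Big(\prod_l|B_l|^{1/2}\Big)\sum_{v\in B''}|v^r\rangle\otimes\sum_{w\in B'}|w^r\rangle. \tag{8}$$

In particular, $\langle\Theta,O\Theta\rangle=C^2$.

There are $k^{2r}$ ways to select one copy of each state. Let $\bar O$ be the average, over all selections, of $O$ acting on the selected registers. Measure the observable $\bar O$. The outcome $Y$ has mean $C^2$.

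The second moment of $Y$ is an average over pairs of selections. Suppose that a pair agrees exactly at the positions in $W\subseteq[2r]$. Its contribution $\zeta_W$ is the squared norm of the vector obtained by contracting (8) with $\langle B_l|$ for every $l\notin W$. In particular, $\zeta_\emptyset=C^4$.

Each contraction cancels the factor $|B_l|^{1/2}$ and restricts one of the sums in (8) to $B_l$. A half of (8) with no register in $W$ therefore contributes a factor of at most $n^2$ to $\zeta_W$. A half with $i\ge1$ registers in $W$ contributes at most $n^{i+1}$.

Put $K=4^r\delta^{-5}$. For $1\le i\le r$, our choice of $k$ gives $n^{i+1}k^{-i}\le n^2/K$. The fraction of pairs that agree exactly on $W$ is at most $k^{-|W|}$. Hence

$$\operatorname{Var}[Y]\le\sum_{W\ne\emptyset}k^{-|W|}\zeta_W\le4^rn^4/K=\delta^5n^4 .$$

By Chebyshev's inequality, $|Y-C^2|\le\delta^2n^2$ with probability at least $1-\delta$. In that case $|\sqrt{\max(Y,0)}-C|\le\delta n$. □

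THEOREM 4. *If $1\le d\le m$ and $\varepsilon\ge e_d(f)+\gamma$, then $f$ has a quantum scheme with $H$ seeds, error $\varepsilon n$, and size*

$$O\big((n/H)^{1-1/\lceil d/2\rceil}\log^2N\big),$$

*where the implied constant depends only on $m$, $M$ and $\gamma$.*

PROOF. Put $r=\lceil d/2\rceil$. Each count $C_a$ in (1) is the size of an intersection of at most $2r$ sets. These are the sets $\{v:b_j(v)=a_j\}$ for $j\in J(a)$, and each is known to one site. Repeat sets as needed to obtain exactly $2r$.

The sites send the sizes of these sets and, for each $a$, fresh copies of the states required by Lemma 8. If one of the sets is empty, then $C_a=0$. The number of terms in (1) and their coefficients are bounded in terms of $m$ and $M$. A sufficiently small $\delta=\delta(m,M,\gamma)$ therefore gives a seedless scheme with error $(e_d(f)+\gamma/4)n$, success probability $0.9$, and size $O(n^{1-1/r}\log N)$. Now apply Lemma 2. □

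## 7. OPTIMAL SYNOPSIS SIZES

### 7.1 A Fixed Expression

THEOREM 5. *Fix $m$, $M$, a query $f$, and $\varepsilon>0$ with $\varepsilon\notin\{e_1(f),\dots,e_{m-1}(f)\}$. Let $d\ge1$ be least such that $e_d(f)<\varepsilon$. For $1\le H\le n\le N$, the least size of a scheme with $H$ seeds and error $\varepsilon n$ is*

$$\Omega\big((n/H)^{1-1/d}\big)\quad\text{and}\quad O\big((n/H)^{1-1/d}\log^2N\big).$$

*For quantum schemes, the same holds with $\lceil d/2\rceil$ in place of $d$.*

PROOF. For a small constant $\gamma$, we have $\varepsilon\ge e_d+\gamma$ and, if $d\ge2$, also $\varepsilon\le e_{d-1}-\gamma$. Apply Theorems 1–4. When the exponent is zero, the lower bound is just $s\ge1$. □

For example, consider the union of three sets. By symmetrization, $e_1$ is the error of the best linear fit to the points $(0,0),(1,1),(2,1),(3,1)$, which is $1/3$. Only multiples of the parity character are orthogonal to all quadratics, so duality gives $e_2=1/8$. With no seed, the optimal sizes are as follows, up to polylogarithmic factors.

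| Error level | Bits | Qubits |
|---|---|---|
| $\varepsilon>1/3$ | $1$ | $1$ |
| $1/8<\varepsilon<1/3$ | $n^{1/2}$ | $1$ |
| $\varepsilon<1/8$ | $n^{2/3}$ | $n^{1/2}$ |

For the symmetric difference of $m$ sets, the same duality gives $e_{m-1}=1/2$. Hence $d=m$ for every $\varepsilon<1/2$, which gives the exponents stated in Section 2.2.

### 7.2 Unions of Many Partitions

We now let the number of partitions grow.

THEOREM 6. *Fix $0<\varepsilon\le1/4$ and let $1\le H\le n\le N$. Consider schemes with $H$ seeds and error $\varepsilon n$ for the union of $m$ sets.*

*(a) For $m\ge7$, the least classical size is $(n/H)^{1-\Theta(1/\sqrt m)}$, up to factors polynomial in $m$ and $\log N$.*

*(b) For $m\ge\log^2n$, every classical scheme has size $\Omega(n/(H\log^{20}n))$, and every quantum scheme has size $\Omega(n/(H\log^{36}n))$.*

PROOF. Here $M=1$ and $f$ is the OR function. Nisan and Szegedy [21] show that a polynomial within $1/3$ of OR on $\{0,1\}^m$ has degree at least $\sqrt{m/6}$. Thus $d=\lceil\sqrt{m/6}\rceil$ satisfies $e_{d-1}>1/3$. Theorem 2, with $\gamma=1/12$, gives

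$$s=\Omega\Big(m^{-10}(n/H)^{1-\sqrt{6/m}}\Big). \tag{9}$$

For the upper bound, let $T_k$ be the Chebyshev polynomial of degree $k$, and take

$$g(b)=1-T_k\Big(\frac{m-\sum_jb_j}{m-1}\Big)\Big/\,T_k\Big(\frac m{m-1}\Big).$$

This function differs from OR by at most $1/T_k(m/(m-1))\le2(1+\sqrt{2/m})^{-k}$. The error is below $\varepsilon/2$ for some $k=O(\sqrt m\log(1/\varepsilon))$. Theorem 1 completes the proof of (a).

For (b), we may assume that $n\ge32$. Leave all but $m_0=\lceil\log^2n\rceil$ partitions empty. The estimator can generate the synopses of the empty partitions itself, so we have a scheme for $m_0$ sets. Since $(n/H)^{\sqrt{6/m_0}}\le2^{\sqrt6}$, the classical bound follows from (9). For $m_0\ge25$ we have $d\ge3$, and the quantum bound follows in the same way from Theorem 3. □

A mergeable DV synopsis with relative error at most $1/4$ gives a scheme of this kind: merge the $m$ synopses and read off the estimate. By part (b), its size times the number of shared seeds must be nearly linear in $n$.

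## 8. SUMMARY AND CONCLUSIONS

We have determined the trade-off between shared randomness and synopsis size for DV estimation with error $\varepsilon n$. For every fixed expression with bounded multiplicities, and all but finitely many error levels, the exponent depends only on approximate degree. Among classical schemes, sampling with approximate inclusion/exclusion is optimal up to polylogarithmic factors. Quantum synopses halve the degree, rounding up. For unions of many partitions, neither kind of synopsis can have substantially sublinear size without a shared seed.

The results have three limitations. They do not determine the size when $\varepsilon$ equals one of the numbers $e_d(f)$. We have not optimized the dependence on $m$, $M$ and $\gamma$, and the constant in the quantum upper bound grows exponentially with the degree. Finally, the hard inputs are tailored to the scheme and need not be efficiently computable. The bounds thus concern worst-case guarantees, and are consistent with the good behavior of fixed hash functions on the datasets studied in [4].

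## 9. REFERENCES

[1] J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inform. Theory*, 66, 2020.

[2] L. Babai and P. G. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. In *Proc. CCC*, 1997.

[3] M. Bavarian, D. Gavinsky, and T. Ito. On the role of shared randomness in simultaneous communication. In *Proc. ICALP*, 2014.

[4] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. On synopses for distinct-value estimation under multiset operations. In *Proc. ACM SIGMOD*, 2007.

[5] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO*, 2016.

[6] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2, 2002.

[7] H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.*, 87, 2001.

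[8] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. Distinct elements in streams: An algorithm for the (text) book. In *Proc. ESA*, 2022.

[9] M. Charikar, S. Chaudhuri, R. Motwani, and V. R. Narasayya. Towards estimation error guarantees for distinct values. In *Proc. ACM PODS*, 2000.

[10] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. In *Proc. ICDT*, 2016.

[11] O. Fischer, R. Oshman, and U. Zwick. Public vs. private randomness in simultaneous multi-party communication complexity. In *Proc. SIROCCO*, 2016.

[12] D. Gavinsky, T. Ito, and G. Wang. Shared randomness and quantum communication in the multi-party model. In *Proc. CCC*, 2013.

[13] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[14] D. M. Kane, J. Nelson, and D. P. Woodruff. An optimal algorithm for the distinct elements problem. In *Proc. ACM PODS*, 2010.

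[15] F. Le Gall, O. Nadler, H. Nishimura, and R. Oshman. Quantum simultaneous protocols without public coins using modified equality queries. arXiv:2412.08091, 2024.

[16] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

[17] I. Mironov, M. Naor, and G. Segev. Sketching in adversarial environments. In *Proc. ACM STOC*, 2008.

[18] P. Montealegre, I. Rapaport, and J. Valenzuela. On the limits of quantum multiparty simultaneous communication. arXiv:2609.10289, 2026.

[19] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39, 1991.

[20] I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. In *Proc. ACM STOC*, 1996.

[21] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4, 1994.

[22] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *Proc. ACM PODS*, 2014.

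[23] A. C.-C. Yao. On the power of quantum fingerprinting. In *Proc. ACM STOC*, 2003.
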